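# How large can m be? A threshold for the robust m-frontier estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust m-frontier estimator of Schwarz, Van Bellegem and Florens (2010) is designed for inputs that carry a normal error of unknown variance. We study how large its order m may be. The weight in the contrast is assumed bounded, with tails no lighter than Gaussian, and the sieve is assumed to have polynomial resolution. If m exceeds a mild lower bound and $\log m=o((\log n)^{3/4})$, the estimator is strongly consistent for every input distribution. For sieves of sufficiently fine polynomial resolution, this range cannot be enlarged. With such a sieve, and with an inefficiency that has a regular unbounded tail (exponential or half-normal, for instance), the estimator tends to zero once $\log m$ exceeds a constant times $(\log n)^{3/4}$. Without the sieve, its limit as $m\to\infty$ equals, for every sample, the free disposal hull estimator truncated at zero.

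**Keywords:** Production frontier, order-m frontier, deconvolution, unknown noise variance, minimum distance estimation

## 1 Introduction

Consider production units with one input $X\ge0$ and an output $Y$. Under free disposability, the frontier $\varphi(y)$ is the left endpoint of the law of $X$ given $Y\ge y$. The free disposal hull (FDH) estimator of Deprins, Simar and Tulkens (1984) is the smallest input observed among the units with $Y_i\ge y$. Cazals, Florens and Simar (2002) replace it by an estimate of the expected minimum of $m$ inputs,
$$\varphi_m(y)=\int_0^\infty \{S_{X|Y\ge y}(u)\}^m\,du ,$$
where $S$ denotes a survival function. Their estimator returns to the FDH as $m\to\infty$. If the inputs carry normal errors of fixed variance, neither procedure finds the frontier.

Schwarz, Van Bellegem and Florens (2010), henceforth SVF, therefore deconvolve first. They fit the input distribution and the noise variance jointly by minimum distance, and use the fitted survival function in the integral. They prove consistency for sequences $m_n\to\infty$ such that the $m_n$-th power of the fitted survival function at $\varphi(y)$ tends to one. This condition involves the unknown frontier, and no explicit sequence satisfying it is given. On the basis of simulations, they also report that large orders are harmless and that their estimator does not approach the FDH.

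This raises a question that, to our knowledge, has not been studied. *Does the deconvolution step remove the attraction to the FDH, or only postpone it, and if so until which order?*

We show that, for fine sieves, it only postpones it. The reason is that the fit places a small mass below the true frontier. Suppose that the inefficiency has a regular unbounded tail and that the sieve is sufficiently fine. Then, for each $0<x<\varphi(y)$, the fitted mass of $[0,x]$ lies between
$$\exp\{-C(\log n)^{3/4}\}\quad\text{and}\quad\exp\{-c(\log n)^{3/4}\}$$
with probability tending to one. The upper bound holds for all input distributions and all sieves of polynomial resolution. It yields explicit orders $m_n$ that are consistent for every input distribution. The lower bound is the main contribution. It shows that the fit reaches all the way down to zero, so that the estimator collapses at orders smaller than any power of $n$.

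Section 2 reviews related work. Section 3 contains the two bounds, and Section 4 draws the consequences for the choice of $m$. Section 5 lists what remains open. The proofs are in the appendix.

## 2 Boundary estimation from noisy observations

Three lines of work are related to ours.

A first line treats the error law as known. Goldenshluger and Tsybakov (2004) and Brunel, Klusowski and Yang (2018) estimate an endpoint from corrected extremes, under power-type conditions near the boundary. Meister (2006) uses moments of high order.

A second line allows unknown features of the error. Kneip, Simar and Van Keilegom (2015) estimate a boundary and a normal variance together, and obtain logarithmic rates when the density jumps at the boundary. Florens, Simar and Van Keilegom (2020) consider symmetric errors. Identification in our model is due to Schwarz and Van Bellegem (2010). Kim and Sen (2026), building on Donoho (1988), obtain rates for the largest Gaussian component of a distribution. They note that, for unrestricted mixing distributions, lowering the variance cannot worsen the best fit. Our lower bound rests on a quantitative substitute for this monotonicity on the half-line, where the exact nesting of the models fails.

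A third line concerns partial frontiers. Daouia, Florens and Simar (2012) study growing orders for data without noise. Daouia, Florens and Simar (2016) estimate a partial frontier under Gaussian noise by Tikhonov regularization. For the estimator studied here, the best result on $m_n$ known to us is Proposition 4.1 of SVF.

Several of our tools are borrowed. Chebyshev polynomials are used to detect the edge of a one-sided Gaussian mixture by Carpentier, Delattre, Roquain and Verzelen (2018). Moment matching and Gauss quadrature are standard for normal mixtures (Lindsay, 1989; Ghosal and van der Vaart, 2001; Wu and Yang, 2020). We use them to construct a strictly better fit to the observed sample.

## 3 The fitted distribution below the frontier

### 3.1 The estimator

Fix $y$ with $\mathbb P(Y\ge y)>0$, and keep the units with $Y_i\ge y$. Let $n$ be their number. It is asymptotically proportional to the full sample size, so the growth conditions below can be read with either. We observe
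$$Z_i=X_i+\sigma\xi_i,\qquad i=1,\dots,n .$$
The $X_i$ are iid with law $P$ on $[0,\infty)$, the $\xi_i$ are iid standard normal and independent of the $X_i$, and $\sigma>0$ is unknown. The target is $a:=\varphi(y)=\min\operatorname{supp}P$. Throughout,
$$L=\log n,\qquad K=(\log n)^{3/4}.$$

Let $\phi_s$ be the $N(0,s^2)$ density. For a finite signed measure $Q$, put $S_Q(t)=Q((t,\infty))$ and $S_{Q,s}=\phi_s\star S_Q$, with $S_{Q,0}=S_Q$. Let $\hat S_n$ be the empirical survival function of the $Z_i$. Given a strictly positive probability density $h$, the contrast is
$$\gamma_n(Q,s)=\int|S_{Q,s}(t)-\hat S_n(t)|\,h(t)\,dt .$$
The estimator $(\hat Q,\hat\sigma)$ is any measurable global minimizer of $\gamma_n$ over $s\in[0,D_n]$ and over the laws with $k_n$ atoms of mass $1/k_n$ in $[0,D_n]$. The atoms need not be distinct. The robust m-frontier estimator is
$$\hat\varphi_{m,n}=\int_0^\infty \{S_{\hat Q}(u)\}^m\,du .$$

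We use two conditions on the tuning parameters.

**(A1)** The density $h$ is bounded, and $h(t)\ge ce^{-Ct^2}$ for some $c,C>0$.

**(A2)** We have $D_n\ge\log n$ and $\log D_n=O(\log n)$. For some $\alpha>0$, the resolution of the sieve satisfies
$$e_n:=\frac1{k_n}+\int_{D_n/2}^\infty h(t)\,dt=O(n^{-\alpha}).$$

For example, a normal weight with $D_n=\lceil\log n\rceil$ and $k_n\ge n^\alpha$ satisfies both. The choice $k_n=10\sqrt n$ of SVF corresponds to $\alpha=1/2$.

### 3.2 An upper bound

**Theorem 3.1.** *Assume (A1) and (A2). For every $P$ on $[0,\infty)$ and every $\sigma>0$, there are $c,C>0$ such that the following holds almost surely. The law $\hat Q$ converges weakly to $P$ and, for all large $n$,*
$$|\hat\sigma^2-\sigma^2|\le C/K,\qquad \hat Q([0,a-\eta])\le Ce^{-cK\eta^2}\quad\text{for all }0<\eta\le a .$$

### 3.3 A lower bound

For the converse we need a condition on the inefficiency $U=X-a$.

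**(A3)** The support of $U$ is $[0,\infty)$. On some half-line, $U$ has a positive $C^2$ density $f$, and $(\log f)''(x)$ has a finite limit as $x\to\infty$.

This covers the exponential, half-normal, truncated normal, gamma and lognormal laws. It also covers the sum of a uniform and an exponential variable, which SVF simulate. No density is required near the frontier.

**Theorem 3.2.** *Assume (A1) and (A3), and let $a_0>0$. There are constants $A\ge1$ and $C_*>0$, depending only on $h$, $\sigma$, $a_0$ and the law of $U$, with the following property. If (A2) holds with $\alpha=A$, then for all $0<\eta\le a\le a_0$,*
$$\mathbb P\Big(\hat Q([0,\eta])>\exp\{-C_*\sqrt a\,K\}\Big)\to1 .$$

The idea of the proof is as follows. Suppose that the fit has almost no mass near zero. We can then move a variance of order $1/K$ from the noise into the input distribution, and repair the resulting mass on the negative axis by matching moments. The fitted curve barely changes. The smoothed input distribution, however, has a density bounded from below, so it can be perturbed in either direction. Some such perturbation improves the contrast, because a suitable kernel smoother is locally closer to $\hat S_n$ than every normal mixture with variance near $\sigma^2$.

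## 4 The choice of m

### 4.1 Consistency below the threshold

**Theorem 4.1.** *Assume (A1) and (A2). Let $P$ be any law on $[0,\infty)$, and let $\sigma>0$.*

*(i) If $m_n/\log D_n\to\infty$ and $\log m_n=o((\log n)^{3/4})$, then $\hat\varphi_{m_n,n}\to a$ almost surely.*

*(ii) Suppose that $P([a,a+t])\ge ct^\zeta$ for some $c,\zeta>0$ and all small $t>0$. Then there is $C>0$ such that, for $m_n\ge(\log n)^C$, almost surely*
$$|\hat\varphi_{m_n,n}-a|=O\left(\frac{\sqrt{\log m_n}}{(\log n)^{3/8}}\right).$$

Thus a normal weight, $k_n=\lceil10\sqrt n\rceil$ and $D_n=m_n=\lceil\log n\rceil$ give a strongly consistent frontier estimator for every input distribution and every positive noise level. We do not claim that the rate in (ii) is optimal.

### 4.2 Collapse above the threshold

**Theorem 4.2.** *Under the conditions of Theorem 3.2, including (A2) with $\alpha=A$,*
$$\sup\big\{\hat\varphi_{m,n}:\ \log m\ge 2C_*\sqrt a\,(\log n)^{3/4}\big\}\to0\quad\text{in probability}.$$

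Because the constant is proportional to $\sqrt a$, we obtain an exact description of the orders that always work.

**Corollary 4.3.** *Assume (A1). There is $A=A(h)$ such that the following holds whenever (A2) is satisfied with $\alpha=A$ and $m_n/\log D_n\to\infty$. The estimator $\hat\varphi_{m_n,n}$ is consistent for every $P$ on $[0,\infty)$ and every $\sigma>0$ if and only if*
$$\log m_n=o\big((\log n)^{3/4}\big).$$

### 4.3 The return to the FDH estimator

When the sieve is removed, the effect is exact at every sample size.

**Proposition 4.4.** *Fix real numbers $Z_1,\dots,Z_n$, a strictly positive probability density $h$ and a number $D>0$. The contrast $\gamma_n$ attains its minimum over all laws $Q$ on $[0,\infty)$ and all $s\in[0,D]$. For every minimizer, $Q$ has bounded support and*
$$\lim_{m\to\infty}\int_0^\infty\{S_Q(u)\}^m\,du=\min\operatorname{supp}Q=\max\{0,\min_iZ_i\}.$$

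The right-hand side is the FDH estimator computed from the noisy inputs, truncated at zero.

## 5 Conclusion and further research

Under (A1) and (A2), deconvolution protects the m-frontier estimator from downward bias as long as $\log m=o((\log n)^{3/4})$. For sufficiently fine sieves, no larger range is valid for all input distributions. These results concern global minimizers and growing orders. They do not contradict the numerical illustration of SVF, which uses $m=50$.

Three questions remain open. First, the exponent $A$ produced by our proof is larger than one. For $k_n=10\sqrt n$ we have therefore proved consistency below the threshold, but not collapse above it. Second, for inputs with bounded support, the critical order may be larger. Third, we have not determined the limit when $\log m$ is a small constant times $(\log n)^{3/4}$.

## A Proofs

Put $\rho=3\sigma$ and $\lambda=1/(2\rho^2)$. The letter $\xi$ denotes a standard normal variable, $\|\nu\|$ the total variation norm, and $T_j$ the Chebyshev polynomial of degree $j$. The constants $c,C$ may change from line to line. In Sections A.1–A.4, inequalities involving $n$ are meant for large $n$.

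We use three classical facts about polynomials.

* A polynomial of degree at most $j$ that is bounded by 1 on $[-1,1]$ is bounded by $|T_j(x)|\le(2|x|)^j$ for $|x|\ge1$.
* For $x\ge0$, $T_j(1+2x)=\cosh(2j\operatorname{arsinh}\sqrt x)\le e^{2j\sqrt x}$.
* If $\deg p<N$ and $I$ is an interval, then $\sup_I|p|\le N^2|I|^{-1}\int_I|p|$. This follows from the Legendre expansion.

### A.1 Two approximation lemmas

**Lemma A.1.** *Under (A2), for every law $Q$ on $[0,\infty)$ and every $s\le2\sigma$,*
$$\gamma_n(\hat Q,\hat\sigma)\le\gamma_n(Q,s)+e_n+e^{-L^2/(32\sigma^2)} .$$

*Proof.* Move the mass of $Q$ above $D_n$ to $D_n$. For $t\le D_n/2$, this changes $S_{Q,s}(t)$ by at most $\mathbb P(2\sigma\xi>D_n/2)\le e^{-L^2/(32\sigma^2)}$. Elsewhere it changes it by at most 1. Next, put mass $1/k_n$ at each quantile of order $j/k_n$ of the truncated law. This changes the survival function by at most $1/k_n$, and gives an element of the sieve. □

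**Lemma A.2.** *If a signed measure $\nu$ annihilates the polynomials of degree less than $N$, then for $s>0$,*
$$\sup_t|S_{\nu,s}(t)|\le\frac{\int|x|^N\,d|\nu|(x)}{s^N\sqrt{N!}} .$$

*Proof.* The left side is at most $\|\nu\star\phi_s\|_1$. Expand $x\mapsto\phi_s(\cdot-x)$ in $L^1$ by Taylor's formula at $0$. The terms of degree less than $N$ integrate to zero. The remainder has norm at most $|x|^N\|\phi_s^{(N)}\|_1/N!$. Finally $\|\phi_s^{(N)}\|_1\le s^{-N}\sqrt{N!}$, by the Cauchy–Schwarz inequality and the formula for the norm of a Hermite polynomial. □

### A.2 Proof of Theorem 3.1

Let $\Delta=S_{\hat Q,\hat\sigma}-S_{P,\sigma}$. Lemma A.1 at $(P,\sigma)$ and the Dvoretzky–Kiefer–Wolfowitz inequality show that, almost surely for large $n$,
$$\int|\Delta|\,h\le n^{-\min(\alpha,1)/3}.\tag{A.1}$$
We work on this event.

Consistency follows as in SVF; we repeat the short argument. By (A.1) and monotonicity, $\hat Q\star N(0,\hat\sigma^2)$ converges weakly to $P\star N(0,\sigma^2)$. Since $S_{\hat Q}\le2S_{\hat Q,\hat\sigma}$, the laws $\hat Q$ are tight. The characteristic functions show that $\hat\sigma$ is bounded. Any limit point $(Q,s)$ satisfies $Q\star N(0,s^2)=P\star N(0,\sigma^2)$. If $s\ne\sigma$, one of $P,Q$ would have a nondegenerate normal factor, which is impossible on $[0,\infty)$. Hence $\hat Q\to P$ and $\hat\sigma\to\sigma$.

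**Lemma A.3.** *There are $\theta,C>0$, depending only on $h$, $\sigma$ and $\min(\alpha,1)$, such that for all $r\in[2\sigma,3\sigma]$ and $z\in\mathbb C$,*
$$\big|\hat Q\star\phi_{\sqrt{\hat\sigma^2+r^2}}(z)-P\star\phi_{\sqrt{\sigma^2+r^2}}(z)\big|\le Cn^{-\theta}e^{C|z|^2}.$$

*Proof.* The difference equals $-\int\Delta(t)\phi_r'(z-t)\,dt$, and $|\phi_r'(z-t)|\le Ce^{C|z|^2-ct^2}$. As $|\Delta|\le1$, Hölder's inequality gives, for $0<\vartheta<1$,
$$\int|\Delta|e^{-ct^2}dt\le\Big(\int|\Delta|h\Big)^{\vartheta}\Big(\int\big(e^{-ct^2}h^{-\vartheta}\big)^{1/(1-\vartheta)}dt\Big)^{1-\vartheta}.$$
By (A1), the last integral is finite for small $\vartheta$. Now apply (A.1). □

Put $\tau=\min(\hat\sigma,\sigma)$ and $\hat v=|\hat\sigma^2-\sigma^2|$, and define
$$\mu_1=\hat Q\star N(0,\hat\sigma^2-\tau^2),\qquad\mu_2=P\star N(0,\sigma^2-\tau^2).$$

**Lemma A.4.** *There are $u_0>0$ and nonnegative functions $f_{u,b}$, indexed by $0\le u\le u_0$ and $0\le b\le a+1$, such that, uniformly in $u$ and $b$:*

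1. *$|\int f_{u,b}\,d(\mu_1-\mu_2)|\le1$;*
2. *$f_{u,b}\le1$ on $[b,\infty)$;*
3. *$f_{u,b}(b-t)\le e^{4uK\sqrt t}$ for $t\ge0$, and $f_{u,b}(b-t)\ge ce^{2uK\sqrt t}$ for $0\le t\le b+2$;*
4. *$f_{u,b}^2\le f_{2u,b}$ on $(-\infty,b]$, if $2u\le u_0$.*

*Proof.* Let $R=\beta_0\sqrt L$, with $\beta_0$ chosen below. Set $j=\lfloor uK\sqrt R\rfloor$ and
$$f_{u,b}(x)=T_j\big(1-2(x-b)/R\big)^2e^{-\lambda x^2}.$$
With $u_0=\min(\lambda/4,1/2)\beta_0^{3/2}$, we have $j\le\min(\lambda/4,1/2)R^2$.

Lemma A.3 with $r^2=\rho^2-\tau^2$ shows that the entire function $w\mapsto\int e^{wx-\lambda x^2}d(\mu_1-\mu_2)$ is bounded by $Cn^{-\theta}e^{C|w|^2}$. Cauchy's inequality on $|w|=R$ gives, for $i\le R^2$,
$$\Big|\int(x/R)^ie^{-\lambda x^2}d(\mu_1-\mu_2)\Big|\le\frac{i!}{R^{2i}}\,Cn^{-\theta}e^{CR^2}\le Cn^{-\theta}e^{CR^2}.$$
The absolute values of the coefficients of $T_j$ sum to at most $3^j$. Hence those of the polynomial factor of $f_{u,b}$, in the variable $x/R$, sum to at most $12^{2j}\le12^{R^2}$. Property 1 follows if $\beta_0$ is small.

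Property 2 is clear on $[b,b+R]$. For $x\ge b+R$,
$$\log f_{u,b}(x)\le2j\log(4x/R)-\lambda x^2\le(4j/R^2-\lambda)x^2\le0 .$$
Property 3 follows from the formula for $T_j(1+2x)$ and from $\operatorname{arsinh}x\ge x/2$ on $[0,1]$. Property 4 holds because, on $[1,\infty)$, $T_j^2\le T_{2j}$ and $T_j$ is nondecreasing in $j$. □

*The variance.* Suppose $\hat v>0$. One of $\mu_1,\mu_2$ is carried by $[0,\infty)$. By properties 1 and 2, the integral of $f_{u_0,0}$ against the other is at most 2. That other measure is $\mu\star N(0,\hat v)$, where $\mu([0,M])\ge1/2$ for a fixed $M$. Since $\hat v\to0$, it gives $[-2,-1]$ mass at least $\exp\{-(M+2)^2/(2\hat v)\}$. Property 3 yields
$$c\exp\{2u_0K-(M+2)^2/(2\hat v)\}\le2 .$$
Therefore $\hat v\le C_0/K$ for some constant $C_0$.

*The mass below the frontier.* Fix $\epsilon_0>0$ with $\epsilon_0\le1/(64C_0)$ and $\epsilon_0a^{3/2}\le u_0$. Let $V=\sqrt{\hat v}\,|\xi|$. Taking expectations over $\xi$ only,
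$$\mathbb E\,e^{16\epsilon_0KV^2}\le\mathbb E\,e^{\xi^2/4}=\sqrt2.\tag{A.2}$$
Take $b=a-\eta/2$ and $u=\epsilon_0\eta^{3/2}$. If $V>\eta/2$, then $4uK\sqrt V\le16\epsilon_0KV^2$. Since $P$ is carried by $[a,\infty)$,
$$\int f_{u,b}\,d\mu_2\le1+\mathbb E\big[e^{4uK\sqrt V}\mathbf 1(V>\eta/2)\big]\le3 .$$
So $\int f_{u,b}\,d\mu_1\le4$. On $[-1,a-\eta]$ we have $f_{u,b}\ge ce^{\epsilon_0K\eta^2}$. Moreover $\mu_1([-1,a-\eta])\ge\hat Q([0,a-\eta])/3$. The theorem follows. □

### A.3 Proof of Theorem 3.2

In this subsection (A2) holds with some $\alpha\ge1$. The named constants $\beta,B,B_1,A_1,C_1,C_2$ depend only on $h$, $\sigma$, $a_0$ and the law of $U$. How large $n$ must be may also depend on $a$, $\eta$ and the sieve. We need three lemmas. The first says that $\hat Q$ has no large gaps above the frontier.

**Lemma A.5.** *There are $\beta,B>0$ with the following property. For each $d>0$ there is $c_d>0$ such that, almost surely for large $n$,*
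$$\hat Q([x-d,x+d])\ge c_de^{-Bx^2}\qquad\text{for all }x\in[a,\beta\sqrt L].$$

*Proof.* On any fixed interval $[a,x_0]$, the claim follows from weak convergence, a finite covering and $\operatorname{supp}P=[a,\infty)$. So let $x$ be large.

Let $\ell$ be the log-density of $X$ in the tail. Integrability forces $\lim\ell''\le0$. Thus $-C\le\ell''\le1/(2\rho^2)$ on some $[x_1,\infty)$. Put $z=x-\rho^2\ell'(x)$. For large $x$ we have $x_1\le z\le Cx$, where $C$ depends only on $\rho$ and $\lim\ell''$.

Consider the measure $\pi_z(dt)=\phi_\rho(z-t)P(dt)$. Its total mass satisfies $p_z\ge ce^{-z^2/\rho^2}$. On $[x_1,\infty)$ it has a density $e^{\psi}$ with
$$\psi'(x)=0,\qquad -C\le\psi''\le-1/(2\rho^2).$$
Also $\pi_z([0,x_1])\le\phi_\rho(z-x_1)\le Ce^{\psi(x_1)}\le Ce^{\psi(x)}$. It follows that $p_z\le Ce^{\psi(x)}$, and hence that
$$\pi_z([x-d/4,x+d/4])\ge c_d'\,p_z.\tag{A.3}$$

Now put $\hat\rho^2=\hat\sigma^2+8\sigma^2$ and $\hat\pi_z(dt)=\phi_{\hat\rho}(z-t)\hat Q(dt)$. By Theorem 3.1, $\kappa:=\rho^2/\hat\rho^2=1+O(1/K)$. Apply Lemma A.3 with $r^2=8\sigma^2$ at the point $z+i\rho^2\omega$:
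$$\Big|e^{\rho^2\omega^2/2}\!\int e^{i\omega(t-z)}d\pi_z-e^{\kappa\rho^2\omega^2/2}\!\int e^{i\omega\kappa(t-z)}d\hat\pi_z\Big|\le Cn^{-\theta}e^{C(z^2+\omega^2)}.$$
Choose $\beta$ so small that, for each $\omega$, the right side is $o(p_z)$ uniformly in $x\le\beta\sqrt L$.

Let $\tilde\pi_z$ be the image of $\hat\pi_z$ under $t\mapsto z+\kappa(t-z)$. The case $\omega=0$ shows that $\tilde\pi_z$ has mass at most $2p_z$. So the Fourier transform of $(\pi_z-\tilde\pi_z)/p_z$ is bounded by 3, and it tends to zero at each $\omega$, uniformly in $x$.

Take a smooth $g$ with $\mathbf 1_{[-d/4,d/4]}\le g\le\mathbf 1_{[-d/2,d/2]}$. Fourier inversion and dominated convergence give $\int g(t-x)\,d(\pi_z-\tilde\pi_z)=o(p_z)$, uniformly in $x$. By (A.3),
$$\tilde\pi_z([x-d/2,x+d/2])\ge c_d'p_z/2 .$$
Since $|\kappa-1||x-z|=O(\sqrt L/K)\to0$, the preimage of this interval lies in $[x-d,x+d]$. As $\phi_{\hat\rho}$ is bounded and $z\le Cx$, the claim follows. □

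The second lemma provides a signed perturbation that improves any fit.

**Lemma A.6.** *There is $B_1\ge\beta$ such that the following holds with probability tending to one. For every law $Q$ and all $s,s'\in[\sigma/2,2\sigma]$, there is a signed measure $\nu$ on $[-B_1\sqrt L,B_1\sqrt L]$, of total mass zero and with $\|\nu\|\le n^{B_1}$, such that*
$$\int|S_{Q,s}+\epsilon S_{\nu,s'}-\hat S_n|\,h\le\gamma_n(Q,s)-\epsilon/n\qquad\text{for all }0\le\epsilon\le1 .$$

*Proof.* Let $\chi(t)=e^{-2\lambda t^2}$.

*Step 1: no mixture is very close to $\hat S_n$.* Take a nonzero real Schwartz function $\Psi_0$ whose Fourier transform vanishes on $[-1,1]$. Put
$$\Psi(t)=\Psi_0(\Omega_0t)e^{-\Lambda t^2},\qquad\Omega_0=b_0\sqrt L .$$
By (A1), we can fix $\Lambda$ so large that $\int_0^1|\Psi'(t-u)|\,dt\le C\chi(u)h(u)$ for all $u$, with $C$ independent of $\Omega_0$.

The Fourier transform of $\Psi$ is bounded, and it is $O(e^{-c\Omega_0^2})$ on $[-\Omega_0/2,\Omega_0/2]$. We can therefore fix $b_0$ so that $\|\phi_s\star\Psi\|_\infty\le1/n$ for all $s\ge\sigma/2$. For any law $\mu$ we have $\mu\star\Psi=-S_\mu\star\Psi'$. Consequently, for all $Q$ and all such $s$,
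$$C\int|S_{Q,s}-\hat S_n|\,\chi h\ge V_n-\frac1n,\qquad V_n:=\int_0^1\Big|\frac1n\sum_i\Psi(t-Z_i)\Big|\,dt .$$

The density of $Z$ is bounded above, and it is bounded below on $[-1,2]$ uniformly in $a\le a_0$. For $t\in[0,1]$, the summands are thus bounded, have mean $O(1/n)$, and have variance of exact order $1/\Omega_0$. Their average has second moment at least $c/(n\Omega_0)$ and fourth moment at most $C/(n\Omega_0)^2$. By Hölder's inequality, $\mathbb EV_n\ge c(n\Omega_0)^{-1/2}$.

Changing one observation changes $V_n$ by at most $C/(n\Omega_0)$. The Efron–Stein inequality gives $\operatorname{Var}V_n\le C/(n\Omega_0^2)$. So, with probability tending to one,
$$\inf_{Q,\ s\ge\sigma/2}\int|S_{Q,s}-\hat S_n|\,\chi h\ge c(n\Omega_0)^{-1/2}.\tag{A.4}$$

*Step 2: a kernel smoother is closer.* Take a real Schwartz function $\Psi_1$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Omega_1=b_1\sqrt L$ and $G=\hat S_n\star\Omega_1\Psi_1(\Omega_1\,\cdot)$. Then
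$$G(t)-\hat S_n(t)=\frac1n\sum_iH(\Omega_1(t-Z_i)),\qquad H(u)=\int_u^\infty\Psi_1-\mathbf 1(u<0).$$
The function $H$ is bounded and rapidly decreasing, and its Fourier transform vanishes on $[-1,1]$. For large $b_1$, each summand therefore has mean $O(1/n)$ and variance at most $C/\Omega_1$, uniformly in $t$. As $h$ is bounded, the Efron–Stein inequality applies as in Step 1. With probability tending to one,
$$\int|G-\hat S_n|\,\chi h\le C(n\Omega_1)^{-1/2},$$
where $C$ does not depend on $b_1$.

Fix $b_1$ so large that this bound is at most half of the bound in (A.4). The gap between the two then exceeds $2/n$. Put $E=\chi\,(G-S_{Q,s})$. Pointwise,
$$|S_{Q,s}+\epsilon E-\hat S_n|\le(1-\epsilon\chi)|S_{Q,s}-\hat S_n|+\epsilon\chi|G-\hat S_n| .$$
Hence adding $\epsilon E$ lowers the contrast by at least $2\epsilon/n$. It remains to find $\nu$ with $\|S_{\nu,s'}-E\|_\infty\le1/n$.

*Step 3: representing the direction.* We have $|G(t+iu)|\le Ce^{3\Omega_1|u|}$ and $|S_{Q,s}(t+iu)|\le e^{2u^2/\sigma^2}$. So the entire function $E_0(t)=e^{-\lambda t^2}(G-S_{Q,s})(t)$ satisfies
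$$|E_0(t+iu)|\le n^Ce^{-\lambda t^2+Cu^2}.$$
A shift of contour gives $E_0(t)=\int F(\omega)e^{i\omega t}d\omega$ with $|F(\omega)|\le n^Ce^{-c\omega^2}$.

With $r^2=\rho^2-s'^2\ge5\sigma^2$, direct calculation gives
$$e^{-\lambda t^2+i\omega t}=(g_\omega\star\phi_{s'})(t),\qquad g_\omega(x)=\sqrt{2\pi}\,\rho\,e^{-\rho^2\omega^2/2}\phi_r(x-i\rho^2\omega).$$
Define the real function $g=\int_{|\omega|\le b_2\sqrt L}F(\omega)g_\omega\,d\omega$. For a large constant $b_2$,
$$\|g\star\phi_{s'}-E\|_\infty\le\frac1{2n},\qquad |g(x)|+|g'(x)|\le n^Ce^{-cx^2}.$$
Now take $B_1$ large and $W=B_1\sqrt L$. The function $g\mathbf 1_{[-W,W)}$ is within $1/(2n)$ of $g$. It equals $S_\nu$ for a signed measure $\nu$ on $[-W,W]$ of total mass zero, and $\|\nu\|\le n^{B_1}$. □

From now on put
$$R=\beta\sqrt L,\qquad W=B_1\sqrt L,\qquad N=\lceil A_1L\rceil,\qquad I(p)=\int_a^R|p(x)|e^{-Bx^2}dx ,$$
where $A_1\ge\max(1,5Bβ^2)$ will be chosen below. The third lemma bounds the cost of extrapolating a polynomial from $[a,R]$.

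**Lemma A.7.** *Let $C_1=5A_1/\sqrt\beta$. There is $C_2\ge B_1$, not depending on $A_1$, such that every polynomial $p$ of degree less than $N$ satisfies*
$$|p(-t)|\le4N^2I(p)\exp\{2Bt^2+C_1K\sqrt{a+t}\},\qquad0\le t\le R,\tag{A.5}$$
$$n^{B_1}\sup_{[-W,W]}|p|\le e^{C_2N}I(p).\tag{A.6}$$

*Proof.* Put $j=\lceil2BR^2\rceil$ and $w(x)=(1-Bx^2/j)^j$. On $[-R,R]$ we have $e^{-2Bx^2}\le w(x)\le e^{-Bx^2}$. The polynomial $pw$ has degree less than $2N$, so $\sup_{[a,R]}|pw|\le4N^2I(p)$. Extrapolating it to $-t$ costs at most the factor
$$\exp\Big\{4N\sqrt{(a+t)/(R-a)}\Big\}\le\exp\{C_1K\sqrt{a+t}\}.$$
Division by $w(-t)$ gives (A.5). Similarly,
$$\sup_{[-W,W]}|p|\le(16W/R)^NN^2e^{BR^2}I(p).$$
This gives (A.6), because $W/R=B_1/\beta$ and $L\le N$. □

*Proof of Theorem 3.2.* Fix $A_1$ so large that also
$$4eB_1^2/(\sigma^2A_1)\le e^{-2(C_2+3)}.\tag{A.7}$$
Set $C_*=4C_1$ and $A=(C_2+1)A_1+2$, and define
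$$q=e^{-C_*\sqrt aK},\qquad v=\frac{\eta^2}{2C_*\sqrt aK},\qquad\epsilon=e^{-(C_2+1)N}.$$
Note that $q=e^{-\eta^2/(2v)}$.

We work on the event where the conclusions of Lemma A.5 (with $d=\eta/2$) and Lemma A.6 hold, and where $\hat\sigma$ and $s':=\sqrt{\hat\sigma^2-v}$ lie in $[\sigma/2,2\sigma]$. Its probability tends to one. Suppose that $\hat Q([0,\eta])\le q$. We construct a fit that contradicts Lemma A.1.

*Step 1: moving variance into the input distribution.* Let $\mu=\hat Q\star N(0,v)$, so that $S_{\mu,s'}=S_{\hat Q,\hat\sigma}$. By Lemma A.5 and $v\to0$, its density $f_\mu$ satisfies
$$f_\mu(x)\ge c_de^{-Bx^2}\phi_{\sqrt v}(\eta/2)\ge q^{1/4}e^{-Bx^2},\qquad a\le x\le R.\tag{A.8}$$
By our supposition,
$$f_\mu(-t)\le q\phi_{\sqrt v}(t)+\phi_{\sqrt v}(t+\eta)\le2q\phi_{\sqrt v}(t),\qquad t\ge0.\tag{A.9}$$

*Step 2: a positive functional.* Take $\nu$ from Lemma A.6 for $(\hat Q,\hat\sigma,s')$. On polynomials of degree less than $N$, define
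$$\mathcal L(p)=\int_{-R}^Rp\,d\mu+\epsilon\int p\,d\nu .$$
Let $p\ge0$ on $[0,R]$. By (A.8), the integral over $[0,R]$ is at least $q^{1/4}I(p)$. By (A.6), the last term is at most $e^{-N}I(p)$ in absolute value.

For the negative axis, use $\sqrt{a+t}\le2\sqrt a+t^2a^{-3/2}$. Since $\eta\le a$, we have $1/(4v)\ge2C_1Ka^{-3/2}$. So, for large $n$,
$$\exp\{2Bt^2+C_1K\sqrt{a+t}\}\le q^{-1/2}e^{t^2/(4v)} .$$
By (A.5) and (A.9),
$$\int_{-R}^0|p|\,d\mu\le8N^2q^{1/2}I(p)\int_0^\infty e^{t^2/(4v)}\phi_{\sqrt v}(t)\,dt\le8N^2q^{1/2}I(p).$$
Altogether,
$$\mathcal L(p)\ge\big(q^{1/4}-8N^2q^{1/2}-e^{-N}\big)I(p)\ge0,$$
because $\log N=o(K)$ and $K=o(N)$.

A linear functional on polynomials of degree less than $N$ that is nonnegative on every such polynomial nonnegative on $[0,R]$ is represented by a positive measure on $[0,R]$. This is the solution of the truncated moment problem on a compact interval (Karlin and Studden, 1966). Let $\tilde\mu$ represent $\mathcal L$.

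*Step 3: the better fit.* Let $\delta_0$ be the unit mass at zero. The measure
$$Q'=\tilde\mu+\mu|_{(R,\infty)}+\mu((-\infty,-R))\,\delta_0$$
is a probability law on $[0,\infty)$. The signed measure $\tilde\mu-\mu|_{[-R,R]}-\epsilon\nu$ is carried by $[-W,W]$, has norm at most 3, and annihilates the polynomials of degree less than $N$. Lemma A.2, (A.7) and $R^2/(vN)\to\infty$ give
$$\|S_{Q',s'}-S_{\hat Q,\hat\sigma}-\epsilon S_{\nu,s'}\|_\infty\le3\Big(\frac{4eW^2}{\sigma^2N}\Big)^{N/2}+e^{-R^2/(2v)}\le4\epsilon e^{-2N}\le\frac{4\epsilon}{n^2}.$$
By Lemma A.6,
$$\gamma_n(Q',s')\le\gamma_n(\hat Q,\hat\sigma)-\frac{\epsilon}{2n}\le\gamma_n(\hat Q,\hat\sigma)-cn^{1-A}.$$
As $e_n=O(n^{-A})$, this contradicts Lemma A.1. □

### A.4 Proofs of Theorems 4.1 and 4.2 and of Corollary 4.3

Since $\hat Q$ is carried by $[0,D_n]$, for every $x\ge0$,
$$\hat\varphi_{m,n}\le x+D_n\exp\{-m\hat Q([0,x])\}.\tag{A.10}$$

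*Proof of Theorem 4.1.* We have $1-S_{\hat Q}(u)^m\le m\hat Q([0,u])$. Hence Theorem 3.1 gives, for all $m\ge1$,
$$a-\hat\varphi_{m,n}\le\int_0^a\min\{1,Cme^{-cK\eta^2}\}\,d\eta\le C\sqrt{\log(2m)/K}.\tag{A.11}$$
For fixed $x>a$, weak convergence gives $\liminf\hat Q([0,x])>0$. Part (i) follows from (A.10) and (A.11).

For (ii), use the notation of Section A.2 with
$$\eta=C_3\sqrt{(\log L)/K},\qquad b=a+2\eta,\qquad u=\epsilon_0\eta^{3/2}.$$
The interval $[-1,a+\eta]$ has $\mu_2$-mass at least $c\eta^\zeta$. On it, $f_{u,b}\ge cL^{2\epsilon_0C_3^2}$. For a large constant $C_3$, therefore, $\int f_{u,b}\,d\mu_2\ge4$. Properties 1 and 2 of Lemma A.4 give $\int_{(-\infty,b)}f_{u,b}\,d\mu_1\ge2$.

On the other hand, $\eta^{3/2}\sqrt{2\eta+V}\le2(\eta^2+V^2)$. So (A.2) yields
$$\int f_{2u,b}\,d\mu_1\le1+\mathbb E\,e^{8uK\sqrt{2\eta+V}}\le3L^{C_4},\qquad C_4=16\epsilon_0C_3^2 .$$
By property 4 and the Cauchy–Schwarz inequality, $\mu_1((-\infty,b))\ge L^{-C_4}$. Since $\hat v\le C_0/K$, a large constant $C_5$ gives
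$$\hat Q([0,b+C_5\eta])\ge L^{-C_4}-e^{-C_5^2\eta^2K/(2C_0)}\ge L^{-C_4}/2 .$$
For $m_n\ge L^{C_4+2}$, inequality (A.10) now gives $\hat\varphi_{m_n,n}\le a+C\eta$. Together with (A.11), this proves (ii). □

*Proof of Theorem 4.2.* Fix $0<\eta\le a$. By Theorem 3.2 and (A.10), the supremum is at most $\eta+D_n\exp\{-e^{C_*\sqrt aK}\}$ with probability tending to one. The second term tends to zero, because $\log D_n=O(L)$. □

*Proof of Corollary 4.3.* Sufficiency is Theorem 4.1(i). For necessity, take $A$ and $C_*$ from Theorem 3.2 with $\sigma=a_0=1$ and $U$ standard exponential. Suppose that $\log m_n\ge cK$ along a subsequence. Choose $a\in(0,1]$ with $2C_*\sqrt a\le c$. By Theorem 4.2, $\hat\varphi_{m_n,n}$ tends in probability to $0\ne a$ along that subsequence. □

### A.5 Proof of Proposition 4.4

If all $Z_i\ge0$, the contrast vanishes at the empirical law with $s=0$, and nowhere else. So assume that $\min_iZ_i<0$.

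Allow $Q$ for the moment to charge $+\infty$. The parameter set is then compact and $\gamma_n$ is continuous, so a minimizer exists. Let $(Q,s)$ be any minimizer. If $s=0$, then $Q$ must be the empirical law of the $\max(Z_i,0)$, and the claim holds. Assume that $s>0$.

*The support is bounded.* Let $Z^*=\max_iZ_i$. Moving all mass above $x$ to $x$ lowers $S_{Q,s}(t)$ by $\int_x^\infty S_Q(u)\phi_s(t-u)\,du$. For $t>Z^*$, the absolute residual falls by exactly this amount. For other $t$, it rises by at most this amount. For all large $u$,
$$\int_{Z^*}^\infty\phi_s(t-u)h(t)\,dt\ge\phi_s(u-Z^*-1)\int_{Z^*+1}^{Z^*+2}h>\phi_s(u-Z^*)\ge\int_{-\infty}^{Z^*}\phi_s(t-u)h(t)\,dt .$$
So for large $x$ the move strictly lowers the contrast, unless $S_Q(x)=0$. Hence $Q$ is carried by some $[0,M]$. In particular, the minimum is attained on $[0,\infty)$, and $\int_0^\infty S_Q^m\to b:=\min\operatorname{supp}Q$.

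*The support contains zero.* Suppose that $b>0$. The functions $g\star\phi_s$, with $g\in C_c^\infty((b/2,b))$, are dense in $L^1(h)$. Indeed, if a bounded function $u$ annihilates them, then the analytic function $(uh)\star\phi_s$ vanishes on an interval. It then vanishes everywhere, and $u=0$.

Since $\gamma_n(Q,s)>0$, some such $g$ lowers the contrast when $g\star\phi_s$ is added to $S_{Q,s}$. By convexity there is $c>0$ such that adding $\epsilon\,g\star\phi_s$ lowers it by at least $2c\epsilon$, for all $0\le\epsilon\le1$. By continuity, adding $\epsilon\,g\star\phi_{s'}$ lowers it by at least $c\epsilon$, for all $s'$ close enough to $s$. Put $\nu=-g'(x)\,dx$, so that $S_\nu=g$.

For a large integer $N$, let
$$v=\frac{b^2}{64N},\qquad s'=\sqrt{s^2-v},\qquad\mu=Q\star N(0,v).$$
On $[b/2,b]$, the density of $\mu$ is at least $e^{-CN}$. So, with $\epsilon=e^{-C'N}$ and a suitable constant $C'$, the measure $\mu'=\mu+\epsilon\nu$ is a probability law satisfying $\mu/2\le\mu'\le2\mu$. Moreover,
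$$\gamma_n(\mu',s')\le\gamma_n(Q,s)-c\epsilon .$$

Let $Q'$ be the $N$-point Gauss quadrature of $\mu'$. It is a probability law with the same moments up to order $2N-1$. Each of its atoms has the form $\int xp^2d\mu'/\int p^2d\mu'$, with $\deg p<N$. The Hermite recurrence gives $\mathbb E[\xi^2r(\xi)^2]\le4N\,\mathbb E[r(\xi)^2]$ for every polynomial $r$ of degree less than $N$. Apply this and the Cauchy–Schwarz inequality conditionally on the component drawn from $Q$:
$$\int\operatorname{dist}(x,[b,M])\,p^2\,d\mu'\le4\sqrt{vN}\int p^2d\mu\le8\sqrt{vN}\int p^2d\mu'=b\int p^2d\mu' .$$
By convexity of the distance, all atoms of $Q'$ lie in $[0,M+b]$.

The $N$-th absolute moments of $Q'$ and $\mu'$ are at most $C^N$. Lemma A.2 gives
$$\gamma_n(Q',s')\le\gamma_n(Q,s)-ce^{-C'N}+C^N/\sqrt{N!}\,.$$
For large $N$, this contradicts minimality. Hence $b=0$. □

## References

Brunel, V.-E., Klusowski, J. M., & Yang, D. (2018). Estimation of convex supports from noisy measurements. arXiv:1804.09879.

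Carpentier, A., Delattre, S., Roquain, E., & Verzelen, N. (2018). Estimating minimum effect with outlier selection. arXiv:1809.08330.

Cazals, C., Florens, J.-P., & Simar, L. (2002). Nonparametric frontier estimation: a robust approach. *Journal of Econometrics*, 106, 1–25.

Daouia, A., Florens, J.-P., & Simar, L. (2012). Regularization of nonparametric frontier estimators. *Journal of Econometrics*, 168, 285–299.

Daouia, A., Florens, J.-P., & Simar, L. (2016). *Robust frontier estimation from noisy data: a Tikhonov regularization approach* (TSE Working Paper 16-665).

Deprins, D., Simar, L., & Tulkens, H. (1984). Measuring labor inefficiency in post offices. In *The performance of public enterprises: Concepts and measurements* (pp. 243–267). North-Holland.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *The Annals of Statistics*, 16, 1390–1420.

Florens, J.-P., Simar, L., & Van Keilegom, I. (2020). Estimation of the boundary of a variable observed with symmetric error. *Journal of the American Statistical Association*, 115, 425–441.

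Ghosal, S., & van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics*, 29, 1233–1263.

Goldenshluger, A., & Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics and Probability Letters*, 68, 39–49.

Karlin, S., & Studden, W. J. (1966). *Tchebycheff systems: With applications in analysis and statistics*. Interscience.

Kim, T., & Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

Kneip, A., Simar, L., & Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. *Journal of Econometrics*, 184, 379–393.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *The Annals of Statistics*, 17, 722–740.

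Meister, A. (2006). Support estimation via moment estimation in presence of noise. *Statistics*, 40, 259–275.

Schwarz, M., & Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. *Statistics and Probability Letters*, 80, 236–241.

Schwarz, M., Van Bellegem, S., & Florens, J.-P. (2010). *Nonparametric frontier estimation from noisy data* (IDEI Working Paper 625).

Wu, Y., & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48, 1981–2007.
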